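# Integrated Market Selection and Production Planning: A Width Dichotomy for Demand Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

In the market selection problem, a supplier chooses which markets to serve and meets their demands at lot-sizing cost. The problem is strongly NP-hard, and only scattered demand structures are known to be tractable. We classify all demand structures that allow markets and periods to be split and rescaled, with costs and revenues left unrestricted. The classification rests on one parameter, a form of rank-width of the demand matrix that accounts for the order of the periods. Bounded width gives an exact algorithm that is polynomial in the input length and the largest demand. It also gives a fully polynomial-time approximation scheme for minimizing production cost plus lost revenue. For every class of unbounded width, the Exponential Time Hypothesis rules out a polynomial-time test for whether any selection is profitable, even with unary data. The hard instances have time-varying setup and production costs, a constant holding cost and no speculative motives. The same classification holds when each market has a menu of prices that scale its demand.

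## 1 Introduction

When production has economies of scale, the value of a market depends on which other markets are served. Van den Heuvel et al. (2007) study this interaction in the *market selection problem* (MSP). Each market offers a revenue in return for meeting its demand in every period, and the accepted demands are produced as in the model of Wagner and Whitin (1958). They prove that it is strongly NP-complete to decide whether a profitable selection exists, so that profit cannot be approximated within any factor. Production cost plus lost revenue can be approximated within a factor 1.582 (Geunes et al., 2011), and Van den Heuvel et al. (2023) give an exact decomposition method.

Van den Heuvel et al. (2007) also solve four demand structures in polynomial time: seasonal demand, market-specific prices, orders that span two periods, and staircase matrices. The first two are easy because the demand matrix has low rank, and this extends to any fixed rank by zonotope enumeration (see Onn and Rothblum, 2004). The last two are easy because markets interact only locally in time. That paper ends by calling for further tractable classes. We ask which demand structures are tractable at all.

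The seasonal case suggests how to make this question precise. Group the markets into segments and the periods into consecutive seasons. Let each demand be the product of a market volume, a period index, and a coefficient that depends on the segment and the season. We call the matrix of coefficients a *pattern*. Seasonal demand has the $1\times1$ pattern, and every instance has some pattern. A demand structure is then an arbitrary class of patterns.

We define the *width* of a pattern and obtain three results.

(i) If the width is bounded, the MSP can be solved in pseudo-polynomial time, and its cost version has a fully polynomial-time approximation scheme (FPTAS).

(ii) Under the Exponential Time Hypothesis (ETH), and with time-varying costs allowed, no class of unbounded width has either property. More precisely, for every single pattern of sufficiently large width $w$, the best exponent of the running time on unary data lies between $\Omega(\sqrt w/\log w)$ and $O(w)$.

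(iii) The four structures above have bounded width. So do nested contracts, staggered product life cycles of fixed order, and low-rank demand with promotions of bounded length. Overlapping contracts have unbounded width.

The closest earlier classification concerns binary constraint satisfaction. Under standard hypotheses, a class of constraint graphs is tractable exactly when its treewidth is bounded (Grohe et al., 2001; Grohe, 2007; Marx, 2010). That criterion records only which variables interact. For the MSP the numerical entries matter, since a strictly positive demand matrix may be easy or hard. Our parameter adapts the rank-width of Oum and Seymour (2006), and our exact algorithm is in the spirit of the one of Cunningham and Geelen (2007) for integer programs of bounded branch-width. Fomin et al. (2023) prove lower bounds for such programs, using matrices designed by the reduction.

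The main difficulty in (ii) is that the reduction cannot design the matrix. The given pattern may be dense, with arbitrary rational entries, and all of its unwanted interactions must be cancelled. We use setup times and market volumes to simulate a positive definite quadratic form. Large width forces the *inverse* of its matrix to have many blocks of large rank, and the cancellation can then be done by linear algebra.

Section 2 defines the problem and states the classification. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 applies the classification to specific demand structures, and Section 6 concludes.

## 2 Formal problem description

An instance has $M$ markets and $T$ periods. Its data are nonnegative integers:

- $R_m$: the revenue of market $m$;
- $d_t^m$: the demand of market $m$ in period $t$;
- $K_t$, $p_t$, $h_t$: the setup, unit production and unit holding cost in period $t$.

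Let $z_m=1$ if market $m$ is selected, and $z_m=0$ otherwise. By the zero-inventory property, we may serve each period $t$ from the latest setup period $s(t)\le t$. Put $s(t)=0$ if there is none. A production plan is therefore a map with $s(0)=0$ and $s(t)\in\{t,s(t-1)\}$.

Let $c(i,t)=p_i+h_i+\dots+h_{t-1}$ for $i\ge1$. Let $c(0,t)=1+\sum_mR_m$, so that leaving selected demand unserved is worse than rejecting all markets. The *cost version* of the MSP minimizes

$$
\Gamma(z,s)=\sum_m R_m(1-z_m)+\sum_{t:\,s(t)=t}K_t+\sum_{m,t}d_t^m z_m\,c(s(t),t).\tag{1}
$$

The profit is $\sum_mR_m-\Gamma(z,s)$. Its maximum is denoted by $\Pi^*\ge0$.

**Patterns.** A *pattern* is a nonnegative rational $G\times J$ matrix $A=(a_{gj})$ with no zero row or column. Its rows are *segments* and its columns are *seasons*. An instance *has pattern* $A$ if

$$
d_t^m=d_m\,\sigma_t\,a_{g(m),j(t)}
$$

for some rational volumes $d_m\ge0$, rational indices $\sigma_t\ge0$, map $g(\cdot)$, and nondecreasing map $j(\cdot)$. For a class $\mathcal A$ of patterns, $\mathrm{MSP}(\mathcal A)$ is the MSP restricted to instances that have a pattern in $\mathcal A$.

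**Width.** Let $A$ be any rational matrix with ordered columns, and let $V$ be the set of its rows and columns. For $X\subseteq V$ write $\bar X=V\setminus X$. Let $r(X)$ be the rank of the submatrix with rows in $X$ and columns in $\bar X$. Let $\tau(X)$ be the number of pairs of consecutive columns separated by $X$. Define

$$
f(X)=r(X)+r(\bar X)+\tau(X).
$$

Then $f(\emptyset)=0$, $f(X)=f(\bar X)$, and $f\le3$ on singletons. The function $f$ is submodular, because $\tau$ is a graph cut function and $r$ is submodular by the standard rank inequality for submatrices. In particular, $f(X\cup Y)\le f(X)+f(Y)$.

A *decomposition* is a tree with leaf set $V$ and maximum degree three. Each edge splits $V$ into two sets $X$ and $\bar X$, and the width of the decomposition is the largest resulting value $f(X)$. The *width* $w(A)$ is the least width of a decomposition. Thus $w(A)$ is the branch-width of $f$.

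The ETH asserts that, for some $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{cn})$ (Impagliazzo et al., 2001). Our main result is the following.

**Theorem 1** *Let $\mathcal A$ be a class of patterns. Assume the ETH, or assume that $\mathrm{FPT}\ne\mathrm W[1]$ and that $\mathcal A$ is recursively enumerable. Then the following are equivalent.*

*(a) The patterns in $\mathcal A$ have bounded width.*

*(b) $\mathrm{MSP}(\mathcal A)$ can be solved in time polynomial in the input length and the largest demand.*

*(c) The cost version of $\mathrm{MSP}(\mathcal A)$ has an FPTAS.*

*(d) For instances of $\mathrm{MSP}(\mathcal A)$ with all data in unary, one can decide in polynomial time whether $\Pi^*>0$.*

*The implications from (a) hold without any assumption.*

The algorithms do not need to be told the pattern. The lower bounds hold even if it is supplied.

## 3 Hardness and approximation results

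We show that every pattern of large width is hard. The proof has three steps.

1. For any pattern, the MSP can simulate a quadratic problem that we call the chain problem.
2. If the width is large, the seasons split into many consecutive blocks such that the inverse of a suitable quadratic form has large rank between any two blocks.
3. These ranks allow the chain problem to express a constraint satisfaction problem with one variable per block.

Fix a pattern $A$. Scaling a column changes neither the width nor the set of instances, so we assume that every column sums to one. In Sections 3.1–3.3, constants hidden by $O(\cdot)$ depend only on $A$ and are computable from $A$. An *absolute* constant does not depend on $A$.

### 3.1 A special case of the MSP

An instance of the *chain problem* consists of:

- a partition of the seasons into intervals, called *blocks*;
- positive integers $Z$ and $\lambda_1,\dots,\lambda_G$;
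- for each season $j$, a nonempty finite set $S_j$ of positive integers, and functions $x_j:S_j\to\mathbb Z$ and $F_j:S_j\to\frac12\mathbb Z$.

Let $\mathcal L$ be the set of seasons $j$ such that $j$ and $j+1$ lie in the same block. For $u_j\in S_j$ and $\zeta\in\{-Z,\dots,Z\}^G$, put $y_j=\sum_g a_{gj}\zeta_g$. The task is to minimize

$$
E(u,\zeta)=\frac12\sum_g\lambda_g\zeta_g^2+\sum_j\big(x_j(u_j)y_j+F_j(u_j)\big)+\frac12\sum_{j\in\mathcal L}(u_{j+1}-u_j)^2.\tag{2}
$$

In the simulation, $u_j$ is the timing of a setup in season $j$, and $\zeta_g$ measures the selected volume of segment $g$. Let $W$ be an integer upper bound on $Z$, the $\lambda_g$, the elements of the $S_j$, and all values $|x_j|$ and $|F_j|$.

**Lemma 2** *There is an absolute constant $\kappa$ with the following property. From a chain problem one can construct, in time $O(W^\kappa)$, a unary MSP instance with pattern $A$ such that $\Pi^*>0$ if $\min E\le-1$, and $\Pi^*=0$ if $\min E\ge1$. The instance has a constant holding cost and no speculative motives, that is, $p_t+h_t\ge p_{t+1}$ for all $t$.*

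**Proof** Let $\eta=CW^3$, where the integer $C$ is sufficiently large in terms of $A$, and let $n=\eta^2$. We use rational data and clear denominators at the end.

*Periods.* The horizon consists of stages $i=0,\dots,L$. Stage $i$ has $n$ periods $(i,0),\dots,(i,n-1)$, belongs to a season $j(i)$, and carries a set $S^i$ and a function $x^i$ on $S^i$.

- Stage 0 belongs to season 1 and has $S^0=\{0\}$ and $x^0=0$.
- Each season $j$, in order, has one main stage, with $S^i=S_j$ and $x^i=x_j$.
- Between two consecutive blocks there is a separator stage. It belongs to the preceding season and has $S^i=\{1\}$ and $x^i=0$.

Thus $L\le2J$. Set $\sigma_t=0$ in stage 0 and $\sigma_t=1$ elsewhere.

Identify $u^i\in S^i$ with $u_j$ when $i$ is the main stage of season $j$. There are half-integral functions $F^i$ on $S^i$, of size $O(W^2)$, such that

$$
\sum_{i=1}^L\big(F^i(u^i)+u^i(u^i-u^{i-1})\big)=\sum_jF_j(u_j)+\frac12\sum_{j\in\mathcal L}(u_{j+1}-u_j)^2.\tag{3}
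$$

Indeed, $u^i$ is constant for stage 0 and for the separators. On both sides, the only terms involving two variables are therefore $-u_ju_{j+1}$ for $j\in\mathcal L$. The remaining terms can be absorbed in the $F^i$. Put $F^0=0$.

*Costs.* All holding costs equal 1. Call period $(i,u)$ *open* if $u\in S^i$. An open period has

$$
K_{(i,u)}=\eta^3+F^i(u)-\eta x^i(u),\qquad p_{(i,u)}=1+x^i(u)/\eta.
$$

Every other period has unit production cost 1 and setup cost $1+\sum_m R_m$. Since $2W\le\eta$, there are no speculative motives.

*Markets.* Put $c_0=n(n+1)/2$ and $\rho_g=\sum_{i=1}^La_{g,j(i)}>0$. Segment $g$ has one *base market*, with volume $1-Z/\eta$ and revenue

$$
(1-Z/\eta)\,c_0\rho_g+\eta^3(\rho_g+1/G)-\lambda_gZ^2/2.
$$

It also has $2Z$ *small markets* of volume $1/\eta$. The $k$th of these has revenue

$$
c_0\rho_g/\eta-\lambda_g(k-Z-\tfrac12).
$$

All costs and revenues are positive when $C$ is large.

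For a given solution, let $q_i$ be the selected demand per period in stage $i\ge1$. Let $C_i$ be the sum of the unit costs $c(s(t),t)$ over that stage. The variable cost is $\sum_iq_iC_i$. The revenue terms that contain $c_0$ add up to $c_0\sum_iq_i$.

*Claim: a solution with positive profit selects all base markets and has exactly one setup in each stage, in an open period.*

Such a solution selects some market, serves all selected demand, and has setups only in open periods. Let $k_i\le W$ be its number of setups in stage $i$. Suppose that it selects $G'$ base markets, and let $\beta_i\in[0,1]$ be the sum of $a_{g,j(i)}$ over their segments. Then $\beta_i/2\le q_i\le2$.

If $q_i>0$, the units for period $(i,u)$ are held for at least $u-W$ periods. If also $k_i=0$, they are held for at least $n+u-W$ periods. Each unit costs at least $1-W/\eta$ to produce. Writing $[\cdot]$ for an indicator, we obtain

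$$
C_i\ge c_0-2W\eta^2+[k_i=0]\,\eta^4.
$$

The revenue is at most $c_0\sum_iq_i+\eta^3(G'/G+\sum_i\beta_i)+O(W^3)$. The setup cost is at least $\eta^3\sum_{i\ge0}k_i-O(\eta W^2)$. Hence

$$
\frac{\text{profit}}{\eta^3}\le\frac{G'}G-k_0+\sum_{i=1}^L\Big(\beta_i-k_i-[k_i=0]\frac{\beta_i\eta}2\Big)+O(W/\eta).\tag{4}
$$

Every term of the sum is nonpositive, and the error term is less than $1/G$ for large $C$.

The first stage with positive demand begins with a period that is not open, so an earlier stage has a setup. That earlier stage is stage 0 or has $\beta_i=0$. In either case it contributes at most $-1$ to (4). Positive profit therefore requires $G'=G$. Then all $\beta_i$ equal 1 and $k_0=1$. Any stage with $k_i\ne1$ would contribute at most $-1$ to the sum and make the profit negative. This proves the claim.

*Profit of the remaining solutions.* Let the setup of stage $i$ be in period $(i,u^i)$. Suppose that $Z+\zeta_g$ small markets of segment $g$ are selected. It is best to select the first ones, and

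$$
\sum_{k=1}^{Z+\zeta_g}(k-Z-\tfrac12)=\tfrac12(\zeta_g^2-Z^2).
$$

We have $q_i=1+y_{j(i)}/\eta$, with $|y_j|\le W$. Since $\sum_g\rho_g=L$, the revenue equals

$$
c_0\sum_iq_i+(L+1)\eta^3-\frac12\sum_g\lambda_g\zeta_g^2.
$$

The first $u^i$ periods of stage $i$ are served from stage $i-1$. The holding times in stage $i$ therefore add up to

$$
\frac{n(n-1)}2+u^i(n-u^{i-1})-(n-u^i)u^i=\frac{n(n-1)}2+u^i(u^i-u^{i-1}).
$$

Its unit production costs add up to $n+\eta x^i(u^i)+O(W^2/\eta)$. Consequently,

$$
q_iC_i=c_0q_i+\eta x^i(u^i)+x^i(u^i)y_{j(i)}+u^i(u^i-u^{i-1})+O(W^3/\eta).
$$

Subtract these costs and the setup costs from the revenue. By (3), the profit is $-E(u,\zeta)+O(W^3/\eta)$. For large $C$ the error is less than 1 in absolute value, which gives both implications of the lemma.

Finally, the data have a common denominator $\Delta=O(\eta)$. Multiply demands and unit costs by $\Delta$, and multiply revenues and setup costs by $\Delta^2$. This multiplies the profit of every feasible solution by $\Delta^2$. The resulting integers, as well as $M$ and $T$, are bounded by a fixed power of $\eta$, up to a factor depending on $A$. □

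### 3.2 Blocks in patterns of large width

We use the duality between branch-width and tangles (Robertson and Seymour, 1991; see also Geelen et al., 2006). It states that, if $w=w(A)>3$, there is a family of subsets of $V$, called *small*, with these properties:

- every small set has $f<w$, and if $f(X)<w$, then $X$ or $\bar X$ is small;
- no three small sets, repetitions allowed, cover $V$;
- the complement of a singleton is not small.

It follows that $\emptyset$ and all singletons are small. It also follows that the union of two small sets is small whenever its $f$-value is less than $w$.

**Lemma 3** *Let $N\ge2$ and $w(A)\ge28N^2$. The seasons can be partitioned into intervals $B_1,\dots,B_N$ such that $f(X)\ge25N$ whenever $X$ contains one of the intervals and is disjoint from another.*

**Proof** Put $\theta=25N$, and note that $N(\theta+2)<w$. Call a set of seasons *light* if it lies in a small set $X$ with $f(X)<\theta$, and *heavy* otherwise. Scan the seasons in order, and close the current interval as soon as it becomes heavy. Each closed interval is a light set plus one season, so it lies in a small set with $f\le\theta+2$.

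Suppose that fewer than $N$ intervals are closed. Counting the light remainder, all seasons are then covered by at most $N$ small sets with $f\le\theta+2$. Their union $Y$ is small, by subadditivity. For every $Y'\supseteq Y$, the value $f(Y')$ is the rank of the rows outside $Y'$, so $f(Y')\le f(Y)<w$. Adding the missing segments one at a time shows that $V$ is small, a contradiction.

Hence at least $N$ intervals are closed. Extend the $N$th to the last season; it remains heavy. If $X$ contained one interval, missed another, and had $f(X)<\theta$, then $X$ or $\bar X$ would be small. One of the two intervals would then be light. □

From now on, $B_1,\dots,B_N$ are the blocks, and $\mathcal L$ is defined as in Section 3.1. Let $Q$ be the symmetric matrix indexed by $V$ with

$$
Q_{gj}=a_{gj},\qquad Q_{j,j+1}=-1\quad(j\in\mathcal L),\qquad Q_{kk}=\lambda_k\quad(k\in V),
$$

and with zeros in all other positions not determined by symmetry.

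We need the König-type theorem for mixed matrices (Hartfiel and Loewy, 1984; Murota, 2000, Section 4.2). Let $P$ be a matrix whose entries are rational numbers or indeterminates, with each indeterminate occurring once. Then $P$ has a submatrix $P'$ without indeterminates such that $\operatorname{rank}P$ equals $\operatorname{rank}P'$ plus the number of deleted rows and columns.

Related connections between cuts and the ranks of blocks of an inverse occur in Gaussian graphical models (Sullivant et al., 2010). There all nonzero entries are generic, whereas here only the diagonal can be chosen.

**Lemma 4** *There are positive integers $\lambda_k$, $k\in V$, such that $Q$ is positive definite and $H=Q^{-1}$ satisfies $\operatorname{rank}H[B,B']\ge8N$ for all distinct blocks $B$ and $B'$.*

**Proof** We first show that

$$
f(X)\le3\operatorname{rank}Q[X,\bar X]+N\qquad\text{for all }X\subseteq V.\tag{5}
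$$

The segment-by-segment part of $Q[X,\bar X]$ is zero. Its rank is therefore at least $r(X)+r(\bar X)$. The season-by-season part has at least $\tau(X)-N$ nonzero entries, which correspond to the edges of disjoint paths. At least half of these edges form a matching. The square submatrix on the matched seasons is nonsingular, because a forest has at most one perfect matching. So the rank is also at least $(\tau(X)-N)/2$, and (5) follows.

Fix $B\ne B'$, and let $U=V\setminus(B\cup B')$. Regard the $\lambda_k$ as indeterminates, and let $P=Q[B\cup U,B'\cup U]$. Let $P'=Q[I,I']$ be the submatrix given by the mixed matrix theorem. No element of $U$ lies in both $I$ and $I'$. The set $X=B\cup(I\cap U)$ therefore satisfies $I\subseteq X$ and $I'\subseteq\bar X$. It contains $B$ and is disjoint from $B'$. Counting the deleted rows and columns gives

$$
\begin{aligned}
\operatorname{rank}P&=\operatorname{rank}Q[I,I']+|X\setminus I|+|\bar X\setminus I'|+|U|\\
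&\ge\operatorname{rank}Q[X,\bar X]+|U|\\
&\ge8N+|U|,
\end{aligned}
$$

where the last step uses (5) and Lemma 3.

For each pair of blocks, some minor of $P$ of order $8N+|U|$ is thus a nonzero polynomial in the $\lambda_k$. The product of these polynomials is nonzero at some integer point whose coordinates are large enough to make $Q$ strictly diagonally dominant. Choose such a point. Then $Q$ is positive definite.

It remains to pass to the inverse, using the nullity theorem of Fiedler and Markham (1986). Explicitly, $\varphi\mapsto H\varphi$ is a bijection between the following two spaces:

- the vectors supported on $B'$ whose image under $H$ vanishes on $B$;
- the vectors supported on $B'\cup U$ whose image under $Q$ vanishes on $B\cup U$.

Hence $H[B,B']$ and $P$ have kernels of equal dimension, and $\operatorname{rank}H[B,B']=\operatorname{rank}P-|U|\ge8N$. □

### 3.3 Reduction from constraint satisfaction

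We use the following problem, which is essentially the four-regular graph tiling problem of Cohen-Addad et al. (2021).

**Agreement problem:** We are given a four-regular graph on vertices $1,\dots,N$ and an integer $\nu$. Each vertex $b$ has a nonempty set of *states* contained in $\{1,\dots,\nu\}$. A state $\alpha$ of $b$ assigns a value $\omega_{b,e}(\alpha)\in\{1,\dots,\nu\}$ to each edge $e$ at $b$. Can the states be chosen so that both ends of every edge assign it the same value?

**Theorem 5** *There is an absolute constant $\kappa'$ with the following property. If $w(A)\ge28N^2$, an agreement instance on $N$ vertices can be transformed in time $O(\nu^{\kappa'})$ into a unary MSP instance with pattern $A$, such that $\Pi^*>0$ if and only if the answer is yes. The MSP instance has a constant holding cost and no speculative motives.*

**Proof** Take the blocks and the matrices $Q$ and $H$ from Lemmas 3 and 4. They can be found by exhaustive search, in time depending only on $A$. Vertex $b$ is represented by block $B_b$.

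*Cancelling unwanted interactions.* For each vertex $b$ and each edge $e$ at $b$, we choose a vector $\pi_{b,e}\in\mathbb Q^V$ supported on $B_b$, such that

$$
\pi_{b,e}^{\top}H\pi_{b',e}=1\quad\text{if }e=\{b,b'\},\qquad
\pi_{b,e}^{\top}H\pi_{b',e'}=0\quad\text{if }e\ne e'.\tag{6}
$$

Treat the $2N$ edges one at a time. When $e=\{b,b'\}$ is reached, fewer than $4N$ vectors have been chosen. Requiring $H$-orthogonality to them defines a subspace of codimension less than $4N$ in each of $\mathbb Q^{B_b}$ and $\mathbb Q^{B_{b'}}$. The bilinear form $H[B_b,B_{b'}]$ has rank at least $8N$, so it does not vanish on these two subspaces. Choose a pair of vectors on which it equals 1.

Let $\gamma\ge2$ be an integer such that all vectors $\gamma\pi_{b,e}$ and $\gamma H\pi_{b,e}$ are integral. There are finitely many graphs with $N\le J$, so all these quantities are $O(1)$. For a state $\alpha$ of $b$, define

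$$
\varphi_b(\alpha)=\gamma\sum_{e\ni b}\omega_{b,e}(\alpha)\pi_{b,e},\qquad
\psi_b(\alpha)=\frac12\varphi_b(\alpha)^{\top}H\varphi_b(\alpha)+\frac{\gamma^2}2\sum_{e\ni b}\omega_{b,e}(\alpha)^2.
$$

Choose an integer $Z=O(\nu)$ that bounds the absolute values of the entries of $H\sum_b\varphi_b(\alpha_b)$ for all choices of states.

*The chain problem.* Use the values $\lambda_g$ of Lemma 4. Let $\Lambda>2Z$ be an integer, to be fixed below. For $j\in B_b$, put

$$
S_j=\{\Lambda\alpha+v:\ \alpha\text{ a state of }b,\ v\in\{-Z,\dots,Z\}\}.
$$

Each $u_j\in S_j$ determines its pair $(\alpha_j,v_j)$. Let $\deg j\in\{0,1,2\}$ be the number of neighbors of season $j$ in its block. Define $x_j(\Lambda\alpha+v)=v$ and

$$
F_j(\Lambda\alpha+v)=\tfrac12(\lambda_j-\deg j)v^2-\varphi_b(\alpha)_j\,v+[j=\min B_b]\,\psi_b(\alpha)-[j=1].
$$

Apart from its last sum, (2) is $O(\nu^2)$ in absolute value, whatever the value of $\Lambda$. If $\alpha_j\ne\alpha_{j+1}$ for some $j\in\mathcal L$, the last sum contributes at least $(\Lambda-2Z)^2/2$. We can therefore fix $\Lambda=O(\nu)$ so that $E\ge1$ in all such cases.

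In the remaining cases each block $B_b$ has a single state $\alpha_b$. Write $\xi=(\zeta,v)\in\mathbb Z^V$ and $\varphi=\sum_b\varphi_b(\alpha_b)$. Substituting in (2), completing the square, and using (6), we find

$$
\begin{aligned}
E&=\frac12\xi^{\top}Q\xi-\varphi^{\top}\xi+\sum_b\psi_b(\alpha_b)-1\\
&=\frac12(\xi-H\varphi)^{\top}Q(\xi-H\varphi)+\frac{\gamma^2}2\sum_{e=\{b,b'\}}\big(\omega_{b,e}(\alpha_b)-\omega_{b',e}(\alpha_{b'})\big)^2-1.
\end{aligned}
$$

If the states agree on every edge, then $\xi=H\varphi$ is feasible and gives $E=-1$. If they disagree on some edge, then $E\ge\gamma^2/2-1\ge1$, since $Q$ is positive definite. Apply Lemma 2 with $W=O(\nu^2)$. □

### 3.4 Running time and approximation bounds

Cohen-Addad et al. (2021, Corollary 2.12), building on Grohe et al. (2001) and Marx (2010), prove two facts about binary constraint satisfaction on four-regular graphs with at most $k$ vertices and domain size $q$. The problem is W[1]-hard with parameter $k$. Under the ETH, there is an absolute $c'>0$ such that, for every fixed sufficiently large $k$, it cannot be solved in time $O(q^{c'k/\log k})$.

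This problem reduces to the agreement problem on the same graph, with $\nu=q^5$. A state of $b$ is an assignment to $b$ and its four neighbors that satisfies the constraints at $b$. The value it gives to an edge encodes the values of the two ends of that edge. If some vertex has no state, the answer is no.

**Theorem 6**

*(a) Assume the ETH. There are absolute constants $c>0$ and $w_0$ such that, for every pattern $A$ of width $w\ge w_0$, no algorithm decides whether $\Pi^*>0$ in time $O(\ell^{\,c\sqrt w/\log w})$ on unary instances of length $\ell$ with pattern $A$.*

*(b) If $\mathcal A$ is recursively enumerable and has unbounded width, then statement (d) of Theorem 1 implies $\mathrm{FPT}=\mathrm W[1]$.*

**Proof** For (a), let $k=\lfloor\sqrt{w/28}\rfloor$. Composing such an algorithm with Theorem 5 solves the constraint satisfaction problem in time $O(q^{5\kappa'\max\{1,\,c\sqrt w/\log w\}})$. This contradicts the quoted bound when $c$ is small and $w_0$ is large.

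For (b), given $k$, enumerate $\mathcal A$ until a pattern of width at least $28k^2$ appears, and apply Theorem 5. The total running time is a computable function of $k$ times a polynomial in $q$ of fixed degree. □

An algorithm that guarantees any positive fraction of the optimal profit decides whether $\Pi^*>0$. This is the observation behind Theorem 3 of Van den Heuvel et al. (2007). Under the assumptions of Theorem 1, no class of unbounded width therefore admits a polynomial-time approximation of profit within any factor.

For some patterns, the exponent must be linear in the width.

**Theorem 7** *Assume the ETH. For no computable function $\Phi$ can one decide whether $\Pi^*>0$ in time $\Phi(k)\ell^{o(k)}$ on unary instances whose demand matrix has rank at most $k$. The same holds with width in place of rank.*

**Proof** We reduce from finding a $k$-clique in a graph on $\{1,\dots,\nu\}$. This problem has no $\Phi(k)\nu^{o(k)}$ algorithm under the ETH (Chen et al., 2006). Use $k$ segments. For each pair $g<g'$, create a block of two seasons, whose columns are the unit vectors of $g$ and $g'$.

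Index the ordered pairs of adjacent vertices by $2,4,6,\dots$, and let every $S_j$ be the set of these indices. Let $\omega_j(u)$ be the first or second vertex of pair $u$, according to whether $j$ is first or second in its block. Put $Z=\nu$, $\lambda_g=4(k-1)$, $x_j=-4\omega_j$ and $F_j=2\omega_j^2-[j=1]$. Each $\zeta_g$ occurs as $y_j$ for exactly $k-1$ seasons, so

$$
E=2\sum_j\big(y_j-\omega_j(u_j)\big)^2+\frac12\sum_{j\in\mathcal L}(u_{j+1}-u_j)^2-1.
$$

The minimum is $-1$ if there is a $k$-clique, and at least 1 otherwise. Lemma 2 proves the statement for rank. A matrix of rank $k\ge2$ has width at most $k+1$ (see Section 5.1), which proves the statement for width. □

## 4 Algorithms for bounded width

Let $D=(d_t^m)$ be the demand matrix, with markets as rows and periods as columns.

**Lemma 8** *If an instance has pattern $A$, then $w(D)\le\max\{w(A),3\}$.*

**Proof** Take an optimal decomposition of $A$. Replace each segment by a tree that joins its markets one at a time. Replace each season by a tree that joins its periods in chronological order. Remove unused branches.

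At an old edge, the two submatrices arise from those of $A$ by repeating, deleting and scaling rows and columns, so their ranks do not increase. Neither does $\tau$, because $j(\cdot)$ is nondecreasing. At a new edge, one side is a set of markets of one segment or an interval of periods of one season. There $f\le3$. □

### 4.1 Dynamic programming

The approximation scheme trims the state space (see Woeginger, 2000). The exact algorithm indexes partial solutions by what the rest of the solution contributes, as in Bui-Xuan et al. (2010).

**Theorem 9** *Consider an instance of binary length $\ell$, with largest demand $d_{\max}$ and with $w(D)\le w$, where $w\ge1$.*

*(a) An optimal solution can be found in time $(\ell+d_{\max})^{O(w)}$.*

*(b) For $0<\varepsilon\le1$, a solution whose cost (1) is at most $1+\varepsilon$ times the minimum can be found in time $(\ell/\varepsilon)^{O(w)}$.*

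**Proof** For a symmetric submodular integer function of branch-width at most $w$ on a set $V$, a decomposition of width at most $w$ can be found with $|V|^{O(w)}$ operations and function evaluations (Oum and Seymour, 2007). Apply this to $D$, and root the tree by subdividing an edge. We may assume that the rooted tree is binary, so it has fewer than $2(M+T)$ nodes. Identify each node with the set $X$ of markets and periods below it.

A *partial solution* on $X$ specifies $z_m$ for the markets in $X$ and $s(t)\in\{0,\dots,t\}$ for the periods in $X$. It must satisfy $s(t)\in\{t,s(t-1)\}$ whenever $t-1$ and $t$ are both in $X$. We attach four quantities to it:

- its *boundary*: the values $s(t)$ at the at most $\tau(X)$ periods of $X$ that have a neighbor outside $X$;
- its *internal cost* $\Gamma_X$: the terms of (1) that involve only elements of $X$;
- its *load*: $q_t=\sum_{m\in X}d_t^mz_m$ for the periods $t\notin X$;
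- its *charge*: $\chi_m=\sum_{t\in X}d_t^mc(s(t),t)$ for the markets $m\notin X$.

The loads lie in a subspace of dimension $r(X)$, and the charges lie in a subspace of dimension $r(\bar X)$. Every complete solution satisfies

$$
\Gamma=\Gamma_X+\Gamma_{\bar X}+\sum_{t\notin X}q_t\,c(s(t),t)+\sum_{m\notin X}\chi_mz_m.\tag{7}
$$

Replacing its part on $X$ by a partial solution with the same boundary again gives a solution.

We compute a list of partial solutions at every node, children first. At a leaf, the candidates are all partial solutions. At any other node, they are all consistent unions of one member from each child's list. The two algorithms differ in which candidates they keep.

*(a)* The last sum in (7) equals $\sum_{t\in X}\bar q_t\,c(s(t),t)$, where $\bar q$ is the load of the part on $\bar X$. The vector $\bar q$ has entries in $\{0,\dots,Md_{\max}\}$ and lies in a known subspace of dimension $r(\bar X)$. It is determined by $r(\bar X)$ of its coordinates, so all such vectors can be enumerated.

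For each boundary, each load $q$ and each such $\bar q$, keep one candidate with that boundary and load that minimizes $\Gamma_X+\sum_{t\in X}\bar q_t\,c(s(t),t)$. The list has at most

$$
(T+1)^{\tau(X)}(Md_{\max}+1)^{r(X)+r(\bar X)}
$$

members. By (7), a candidate occurring in a complete solution can be replaced by a kept one at no extra cost.

*(b)* Let $\delta=\varepsilon/(4(M+T))$. All internal costs, loads and charges are nonnegative integers with $O(\ell)$ bits. Divide their range into cells by the thresholds $1,1+\delta,(1+\delta)^2,\dots$, of which $\mu=O(\ell/\delta)$ are needed. Call two candidates equivalent if they have the same boundary and if $\Gamma_X$, each $q_t$ and each $\chi_m$ fall in the same cells. Keep one candidate from each class. All terms of (7) are nonnegative, so an equivalent replacement multiplies the cost by at most $1+\delta$.

To count the classes, recall that $k$ affine halfspaces in dimension $r$ produce at most $(k+1)^r$ membership patterns. The number of classes is therefore at most

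$$
(T+1)^{\tau(X)}(\mu+1)(T\mu+1)^{r(X)}(M\mu+1)^{r(\bar X)}=(\ell/\varepsilon)^{O(w)}.
$$

For correctness in both cases, start from an optimal solution and visit the nodes in the order of computation. On reaching $X$, the restrictions of the current solution to the children of $X$ belong to their lists. Its restriction to $X$ is thus a candidate, and we replace it by a kept one. This changes nothing outside $X$.

The root list consequently contains an optimal solution in case (a). In case (b) it contains a solution within a factor $(1+\delta)^{2(M+T)}\le1+\varepsilon$ of optimal. Return its best member, or reject all markets if that is cheaper. □

**Proof of Theorem 1** By Lemma 8 and Theorem 9, (a) implies (b) and (c). Clearly (b) implies (d). Statement (c) also implies (d): costs are integers and the minimum is at most $\sum_mR_m$, so $\varepsilon=1/(1+\sum_mR_m)$ yields an optimal solution. Finally, (d) implies (a) by Theorem 6. □

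### 4.2 Dependence on the size of the demands

The dependence on $d_{\max}$ cannot be removed unless $\mathrm P=\mathrm{NP}$.

**Theorem 10** *With binary data, the MSP is NP-hard for demand matrices of width at most 4.*

**Proof** Take a Subset Sum instance with positive integers $b_1,\dots,b_n$ and target $B$. Use $2n$ periods. Market 0 has demand $b_i$ in each period $2i$. Market $m\in\{1,\dots,n\}$ has demand $b_mb_i$ in each period $2i$, and demand 1 in period $2m-1$. All other demands are zero.

Let $K=(1+\sum_ib_i)^2$. Set $K_t=K$, $p_t=0$, $h_{2i-1}=1$ and $h_{2i}=K$. The revenues are $R_0=2nK+1$ and $R_m=(2B+1)b_m$.

Any selection can be served at cost at most $2nK$, so every optimal solution selects market 0. Suppose that the other selected markets form the set $S$, and write $b(S)=\sum_{m\in S}b_m$. Carrying stock beyond an even period is never cheaper than a new setup. Periods $2i-1$ and $2i$ together cost $K$ if $i\notin S$, and $K+b_i(1+b(S))$ if $i\in S$. The profit is therefore

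$$
R_0-nK+B^2-(b(S)-B)^2,
$$

and maximizing it decides the Subset Sum instance.

To bound the width, list market 0 first. Then list the periods in order, with market $m$ just before period $2m-1$. Every prefix $X$ has $r(X)\le2$, $r(\bar X)\le1$ and $\tau(X)\le1$. Joining the elements in this order gives a decomposition of width at most 4. □

### 4.3 Market selection with pricing

Suppose that each market has an explicit menu of prices, one of which is chosen for the whole horizon. A price multiplies the market's demands by a nonnegative integer $z_m$ and yields a nonnegative integer revenue. Rejection is the option $z_m=0$, with revenue zero. In (1), charge each market the difference between its largest available revenue and the chosen one.

The proof of Theorem 9 uses only that $z_m$ is a nonnegative integer from an explicit list. It applies unchanged, with $R_m$ read as the largest available revenue and $d_{\max}$ as the largest demand at any price. The MSP is the case of two options per market, so the lower bounds apply too. Hence Theorem 1 also holds for this model of joint market selection, pricing and production planning.

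## 5 Special cases

### 5.1 Demand structures of bounded width

Joining the rows and columns one at a time, in any order, gives a decomposition. Its width is at most the larger of 3 and the maximum of $f$ over the prefixes of that order.

**Low rank.** If $D$ has rank $k$, list all markets and then all periods in order. Every prefix has $r(X)\le k$, $r(\bar X)=0$ and $\tau(X)\le1$. Thus $w(D)\le\max\{3,k+1\}$. Seasonal demand has $k\le1$, and market-specific prices give $k\le2$.

**Launches and promotions.** Suppose that each market has an event period $t_m$. Before $t_m$, its demands agree with row $m$ of a matrix of rank $k_1$. During the $k$ periods starting at $t_m$, they are arbitrary. Afterwards they agree with row $m$ of a matrix of rank $k_2$.

List the periods in order, with market $m$ just before period $t_m$. Every prefix has $r(\bar X)\le k_1$. It also has $r(X)\le k+k_2$, because the markets in $X$ follow the second matrix in all but the first $k$ periods outside $X$. Hence

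$$
w(D)\le\max\{3,\ k+k_1+k_2+1\}.
$$

This covers orders that span $k$ consecutive periods, and low-rank demand with one promotion of length $k$ per market. It also covers staggered life cycles, where demand is zero before $t_m$ and equals $\sigma_tP_m(t-t_m)\rho^{t-t_m}$ from then on. Here $\rho>0$ is common to all markets, and each $P_m$ is a polynomial of degree less than $k_2$. Such matrices can be dense and have full rank.

**Nested contracts.** Suppose that market $m$ has demand $d_m\sigma_t$ on an interval of periods and zero elsewhere, and that any two intervals are nested or disjoint. Process the intervals from the inside out, ending with the whole horizon. For each interval, join its maximal proper subintervals and its remaining periods from left to right, and then add its markets.

In every set $X$ formed in this way, the periods form an interval. The markets in $X$ have no demand outside it, and every other contract contains it or misses it. Thus $r(X)=0$, $r(\bar X)\le1$ and $\tau(X)\le2$, so $w(D)\le3$. Staircase matrices are the case of disjoint intervals.

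### 5.2 Demand structures of unbounded width

For $k\ge4$, consider two zero-one patterns with segments $g=1,\dots,k^2$. In the *two-delivery pattern*, row $g$ has ones in seasons $g$ and $g+k$. In the *overlapping contract pattern*, it has ones in seasons $g,\dots,g+k-1$.

**Theorem 11** *Both patterns have width at least $k/4-1$.*

**Proof** Every decomposition has an edge with at least a third of the seasons on each side. Let $X$ be one side. We may assume that $\tau(X)+1\le k/4$. Then each side contains a run of at least $4k/3\ge k+1$ consecutive seasons.

For $j\ge2$, let $\delta_j$ be column $j$ in the two-delivery pattern, and column $j$ minus column $j-1$ in the contract pattern. In both cases $\delta_j$ is nonzero exactly in rows $j$ and $j-k$, where these exist.

At least $k-\tau(X)$ residue classes modulo $k$ contain no season $j$ that $X$ separates from $j-1$. Take one such class. It contains a season $j\ge2$ on each side. Walk from the earlier one to the later one along

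$$
\text{season }j,\ \text{segment }j,\ \text{season }j+k,\ \text{segment }j+k,\ \dots
$$

Some step changes sides. Hence some $\delta_j$ of this class is a combination of columns on one side and is nonzero in a row on the other side. Vectors from different classes have disjoint supports. It follows that $r(X)+r(\bar X)\ge k-\tau(X)$, and so $f(X)\ge k$. □

Under the assumptions of Theorem 1, nested contracts are therefore tractable in the sense of that theorem, while overlapping contracts are not.

## 6 Summary and concluding remarks

Under the ETH, we determined which classes of demand patterns allow the market selection problem to be solved in pseudo-polynomial time: those of bounded width. The same classes admit an FPTAS for the cost version. Low rank and locality in time are two ways of having bounded width, and no restriction on patterns that leaves the width unbounded gives tractability.

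The classification concerns demands. Restricting the costs can give further tractable cases, as the infinite holding cost case of Van den Heuvel et al. (2007) shows. Our reduction uses time-varying setup and production costs, and we do not know whether the same boundary holds when all costs are time-invariant. Two other questions remain open. One is which classes of bounded width are polynomially solvable with binary demands. The other is whether the exponent $\sqrt w/\log w$ can be improved to nearly $w$ for every pattern.
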